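# The semidefinite lifting has optimal block size among matrix-by-matrix liftings of switching systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semidefinite lifting gives arbitrary real $n\times n$ matrices a common invariant cone and squares their joint spectral radius. Jungers, Guglielmi and Cicone asked whether a cheaper cone could be used instead. We answer in the negative for all liftings that transform each matrix separately, use one fixed cone, and preserve the joint spectral radius up to a power $p>0$ and a factor depending only on the number of matrices. The cone of such a lifting cannot be described by finitely many linear matrix inequalities of size less than $n$, even with auxiliary variables. This excludes polyhedral cones for $n\ge2$ and second-order cone representable ones for $n\ge3$. The lifting need not be multiplicative, continuous, or measurable.

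For semialgebraic liftings, and more generally those definable in an o-minimal structure, we raise the bound to $\binom{n+d-1}{d}$, where $d=\lceil p/2\rceil$. This value is attained for every rational $p$. In particular, the sum-of-squares liftings have optimal block size in that class.

## I. Introduction

A finite set $\mathcal M$ of real $n\times n$ matrices defines the *switching system*
$$x_{t+1}=A_tx_t,\qquad A_t\in\mathcal M .$$
Its worst-case growth is measured by the following quantity.

**Definition 1 (Joint spectral radius).** The joint spectral radius (jsr) of $\mathcal M$ is
$$\rho(\mathcal M)=\lim_{t\to\infty}\ \max_{A_1,\dots,A_t\in\mathcal M}\|A_1\cdots A_t\|^{1/t}.$$

All trajectories tend to zero exactly when $\rho(\mathcal M)<1$. The jsr is invariant under simultaneous conjugation and depends continuously on the matrices. By the Berger–Wang theorem, it is also the supremum of $\rho(A_1\cdots A_t)^{1/t}$ over all products. See [1] for these facts. Throughout the paper, $n\ge2$.

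### A. Invariant cones

A *cone* $K\subset\mathbb R^N$ is always closed, convex and pointed, with nonempty interior. Its dual is $K^*$. We write $\xi\le_K\xi'$ if $\xi'-\xi\in K$. For matrices, $B\le_KB'$ means that $B'-B$ leaves $K$ invariant.

Several methods for computing the jsr require a common invariant cone [2], [3], [4]. General matrices have none, but the *semidefinite lifting* supplies one. The operators $\widetilde A:X\mapsto AXA^T$ preserve the cone $\mathcal S^n_+$ of positive semidefinite matrices, and $\rho(\widetilde{\mathcal M})=\rho(\mathcal M)^2$. Likewise, the action on forms of degree $2d$ preserves the cone of sums of squares and raises the jsr to the power $2d$ [3].

Jungers, Guglielmi and Cicone [5] use the order of $\mathcal S^n_+$ to prune products and to construct extremal norms, called conitope norms. Each evaluation of such a norm is a semidefinite program. Their paper closes by asking whether general matrices can be treated in a similar way with a simpler cone. We study this question for the following class of operations.

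**Definition 2 (Lifting).** A *lifting of exponent* $p>0$ consists of a cone $K\subset\mathbb R^N$ and a map $\Phi:\mathbb R^{n\times n}\to\mathbb R^{N\times N}$ with two properties. Every $\Phi(A)$ leaves $K$ invariant. For every $m$ there is $c_m\ge1$ such that
$$c_m^{-1}\rho(\mathcal M)^p\le\rho(\Phi(\mathcal M))\le c_m\,\rho(\mathcal M)^p \tag{1}$$
for all sets $\mathcal M$ of at most $m$ matrices.

The dimension $N$ is unrestricted. No relation between $\Phi(AB)$ and $\Phi(A)\Phi(B)$ is required, and no regularity is assumed.

### B. Simple cones

**Definition 3.** A cone is *built from* a class of cones if it is a linear image of a linear section of a finite product of members of the class.

The cones built from $\mathcal S^1_+$ are the polyhedral ones. Those built from $\mathcal S^2_+$ are the second-order cone representable ones. The least $k$ such that $K$ is built from $\mathcal S^k_+$ is Averkov's *semidefinite extension degree* [6], which we call the *block size* of $K$.

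Fawzi [7] showed that $\mathcal S^3_+$ has block size $3$. Averkov [6] showed that $\mathcal S^n_+$ has block size $n$, and that the sums of squares of degree $2d$ in $n$ homogeneous variables have block size $\binom{n+d-1}{d}$. Saunderson [8] extended the obstruction to other building blocks, and Scheiderer [9] characterized the block size through sums of squares of tensors of small rank.

These results show that the usual cones have no cheaper description. They leave open the possibility of a different lifting with a different cone. Their lower bounds use the faces of the cone, whereas (1) only gives approximate values of a joint spectral radius.

## II. Plan

We show that those approximate values already force large blocks. Section III states the two theorems. In Section IV we treat arbitrary liftings, by converting a lifting into a large-scale embedding of the space of ellipsoids and ruling out that embedding with ergodic theory. Section V treats definable liftings. There we deform the lifting until it is equivariant under the triangular group, and then count dimensions of representations. Section VI gives examples that establish sharpness and delimit the results. Three proofs are deferred to the Appendix.

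## III. The main results

**Theorem 1.** *The cone of a lifting cannot be built from cones $\mathcal S^k_+$ with $k<n$ and cones of dimension less than $n$. In particular, its block size is at least $n$, the value attained by the semidefinite lifting.*

For $n\ge4$ this also excludes models that combine second-order cones with three-dimensional exponential and power cones.

For the second theorem, fix an o-minimal expansion of the real field [10]. *Definable* means definable in that structure with real parameters. The reader may take it to mean semialgebraic, which already allows algebraic operations, absolute values and case distinctions. Larger structures also allow exponentials and logarithms.

**Theorem 2.** *Let $(\Phi,K)$ be a lifting of exponent $p$ with $\Phi$ definable, and let $d=\lceil p/2\rceil$. Then $K$ cannot be built from cones $\mathcal S^k_+$ with $k<\binom{n+d-1}{d}$ and definable cones of dimension less than $\binom{n+2d-1}{2d}$.*

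*For rational $p$, neither threshold can be increased, even among polynomial liftings with $c_m=1$.*

**Remark 1.** These theorems bound the description of the cone. They do not bound running times, and they do not exclude shortcuts for particular membership tests or particular classes of matrices.

We use the following notation. The norm $\|\cdot\|$ is the spectral norm, and $\kappa(g)=\|g\|\,\|g^{-1}\|$. The matrix units are $E_{ij}$, and $u_s=I+sE_{1n}$. The permutation matrix $J$ exchanges the first and last coordinates. On those coordinates, $Ju_sJu_s^{-1}$ has determinant $1$ and trace $2-s^2$. Hence
$$\rho(\{J,\ u_sJu_s^{-1}\})\ge s/2\qquad(s\ge2). \tag{2}$$

## IV. Bounds for arbitrary liftings

### A. Preliminary results: decompositions and order norms

A real function $\psi(y,x)$ has *rank at most $k$* if the functions $\psi(\cdot,x)$ span a space of dimension at most $k$. Equivalently, all its minors of order $k+1$ vanish. The property is therefore symmetric in the two variables. It survives pointwise limits and separate substitutions in each variable.

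**Definition 4.** The class $\mathcal K(k_1,k_2)$ consists of the cones $K$ that admit a finite decomposition
$$\langle\eta,\xi\rangle=\sum_{l=1}^q|\psi_l(\eta,\xi)|^{e_l}\qquad(\eta\in K^*,\ \xi\in K), \tag{3}$$
where $e_l\in\{1,2\}$ and $\psi_l$ has rank less than $k_{e_l}$. The class $\mathcal K^{\rm def}(k_1,k_2)$ is defined in the same way, with $K$ and the $\psi_l$ definable.

The next lemma adapts the factorization theorem of Gouveia, Parrilo and Thomas [11]; see also [9]. In the definable case we use three standard facts [10]:

- choices can be made definably;
- a definable function of $s$ that is bounded for large $s$ has a limit as $s\to+\infty$;
- a pointwise limit of a definable family is definable.

**Lemma 1.** *The class $\mathcal K(k_1,k_2)$ contains the cones of dimension less than $k_1$ and the cones $\mathcal S^k_+$ with $k<k_2$. It contains the duals of its members and all cones built from its members. The same holds for $\mathcal K^{\rm def}(k_1,k_2)$, with definable cones throughout.*

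*Proof.* In dimension $k$ the pairing itself has rank $k$. On $\mathcal S^k_+$ we have $\operatorname{tr}(YX)=\sum_{i,j}(Y^{1/2}X^{1/2})_{ij}^2$, and each entry has rank at most $k$. Duals and products are immediate.

It remains to treat $K=R(C\cap L)$, where $C$ has a decomposition (3), $L$ is a subspace and $R$ is linear. For $\xi\in K$ choose $\zeta(\xi)\in C\cap L$ with $R\zeta(\xi)=\xi$. For $\eta\in K^*$, the vector $R^T\eta$ lies in the closure of $C^*+L^\perp$. Choose $\theta_s(\eta)\in C^*$ within distance $1/s$ of $R^T\eta+L^\perp$.

Then $\langle\theta_s(\eta),\zeta(\xi)\rangle\to\langle\eta,\xi\rangle$, so each $\psi_l(\theta_s(\eta),\zeta(\xi))$ is bounded for large $s$. The limits along a fixed free ultrafilter on $\mathbb N$ decompose $K$. In the definable case, make the choices definably and take ordinary limits. ∎

For $\xi\in\operatorname{int}K$ define the *order norm*
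$$|v|_\xi=\min\{t\ge0:\ -t\xi\le_Kv\le_Kt\xi\}.$$
On $K$ this is the conitope norm with the single vertex $\xi$. If $B$ leaves $K$ invariant and $B\xi\le_Kc\,\xi$, then $B$ has operator norm at most $c$ for $|\cdot|_\xi$.

**Lemma 2.** *Let $\mathcal B$ be a bounded set of matrices leaving $K\subset\mathbb R^N$ invariant. Suppose that $|\operatorname{tr}P|\le c$ for every product $P$ of between $1$ and $N$ members of $\mathcal B$. Fix $\xi_*\in\operatorname{int}K$. There is a sum $S$ of at most $N^2$ members of $\mathcal B$ such that, with $\xi=(I+S+\dots+S^{N-1})\xi_*\in\operatorname{int}K$,*
$$B\le_K2S\quad\text{and}\quad B\xi\le_KC_0\,\xi\qquad(B\in\mathcal B).$$
*The constant $C_0$ depends only on $c$ and $N$.*

*Proof.* Among the bases of $\operatorname{span}\mathcal B$ contained in $\mathcal B$, take one whose volume is at least half the supremum. Let $S$ be its sum. By Cramer's rule, every $B\in\mathcal B$ has coordinates in $[-2,2]$ in this basis, so $B\le_K2S$.

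The traces of $S,\dots,S^N$ are bounded in terms of $c$ and $N$. By Newton's identities, so are the coefficients of the characteristic polynomial of $S$. The Cayley–Hamilton theorem gives $S^N\xi_*\le_KC\xi$, and thus $S\xi\le_K(1+C)\xi$. ∎

### B. An obstruction at large scale

Let $\Gamma$ be the group generated by the diagonal matrices with entries in $2^{\mathbb Z}$ and by the matrices $I+sE_{ij}$ with $i<j$ and $s\in\mathbb Z[1/2]$.

**Proposition 1.** *Fix positive integers $n_1,\dots,n_q<n$ and constants $C,L,\varepsilon>0$. There is a finite set $\Sigma\subset\Gamma$ on which no maps $T_l:\Sigma\to GL_{n_l}(\mathbb R)$, $1\le l\le q$, satisfy both*
$$\|T_l(g)^{-1}T_l(h)\|\le C\,\kappa(g^{-1}h)^L\qquad(g,h\in\Sigma,\ 1\le l\le q), \tag{4}$$
$$\max_{l,\pm}\big\|\big(T_l(g)^{-1}T_l(gu_s)\big)^{\pm1}\big\|\ge s^\varepsilon/C\qquad(g,\,gu_s\in\Sigma,\ s\ge2). \tag{5}$$

The proof is in Appendix A. Restricting to an orbit of $\Gamma$ shows that $SL_n(\mathbb R)/SO(n)$ has no quasi-isometric embedding into a finite product of spaces $GL_k(\mathbb R)/O(k)$ with $k<n$. Fisher and Whyte [12] study embeddings between symmetric spaces of equal rank. Here the total rank of the target is unrestricted.

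*Proof of Theorem 1.* By Lemma 1, it suffices to exclude a lifting with $K\in\mathcal K(n,n)$. Suppose there is one, and let $\Sigma\subset\Gamma$ be finite. We construct maps satisfying (4) and (5), with dimensions and constants independent of $\Sigma$.

**Points in the cone.** Put $B_h=\Phi(hJh^{-1})$ and $r=pN$. For $g\in\Sigma$ let
$$\mathcal B_g=\{\kappa(g^{-1}h)^{-r}B_h:\ h\in\Sigma\}.$$
Conjugation by $g^{-1}$ shows that the jsr of matrices $h_iJh_i^{-1}$ is at most $\max_i\kappa(g^{-1}h_i)$. So, for $t\le N$, (1) gives
$$|\operatorname{tr}(B_{h_1}\cdots B_{h_t})|\le Nc_N^N\max_i\kappa(g^{-1}h_i)^r .$$
Lemma 2 therefore applies to every $\mathcal B_g$ with the same $c$ and the same $\xi_*$. It produces $S_g$ and $\xi_g$, and in particular
$$B_g\xi_g\le_KC_0\,\xi_g. \tag{6}$$

The weights in $\mathcal B_g$ and $\mathcal B_h$ differ by a factor at most $\kappa(g^{-1}h)^r$. Hence $S_g\le_K2N^2\kappa(g^{-1}h)^rS_h$, and consequently
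$$\xi_g\le_K\big(2N^2\kappa(g^{-1}h)^r\big)^N\xi_h. \tag{7}$$

**Norms on the blocks.** Take a decomposition (3) without zero terms. Let $V_l$ be the span of the functions $\psi_l(\cdot,\xi)$, $\xi\in K$. Its dimension $n_l$ is less than $n$, and we identify it with $\mathbb R^{n_l}$. Define a norm on $V_l$ by
$$\|f\|_{l,g}=\sup_{\eta\in K^*\setminus\{0\}}\frac{|f(\eta)|}{\langle\eta,\xi_g\rangle^{1/e_l}} .$$
It is finite by (3), since $\xi_g$ is interior. By John's theorem there is $T_l(g)$ such that
$$|v|\le\|T_l(g)v\|_{l,g}\le\sqrt n\,|v|,$$
where $|\cdot|$ is the Euclidean norm. Now (7) implies (4).

**Separation.** Let $g$ and $h=gu_s$ belong to $\Sigma$, with $s\ge2$, and let $R\ge1$ be the left side of (5). The norms $\|\cdot\|_{l,g}$ and $\|\cdot\|_{l,h}$ agree within a factor $\sqrt n\,R$. By (3), $\|\psi_l(\cdot,\xi_g)\|_{l,g}\le1$. It follows that
$$|\psi_l(\eta,\xi_g)|^{e_l}\le nR^2\langle\eta,\xi_h\rangle .$$
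Summing over $l$ gives $\xi_g\le_K\beta\xi_h$ with $\beta=qnR^2$. By symmetry, $\xi_h\le_K\beta\xi_g$.

Together with (6), this yields $B_h\xi_g\le_KC_0\beta^2\xi_g$. Thus $B_g$ and $B_h$ both have norm at most $C_0\beta^2$ for $|\cdot|_{\xi_g}$. By (1) and (2),
$$C_0q^2n^2R^4\ge\rho(\{B_g,B_h\})\ge c_2^{-1}(s/2)^p .$$
This is (5) with $\varepsilon=p/4$, and Proposition 1 is contradicted. ∎

**Remark 2.** The proof evaluates $\Phi$ only at the rational involutions $hJh^{-1}$. Theorem 1 therefore remains true if $\Phi$ is defined only on invertible rational matrices. It also remains true if $\Phi$ is defined only on the unit ball of $\mathbb R^{n\times n}$: for each finite $\Sigma$, use $A\mapsto t^p\Phi(A/t)$ with $t$ large.

## V. Sharp bounds for definable liftings

### A. Preliminary results: reduction and limits

**Lemma 3.** *Let a family of matrices preserve a cone in one of the classes of Definition 4. There are finitely many composition factors of the family, each preserving a cone of the same class, such that the spectral radius of every product is the maximum of its spectral radii on these factors.*

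*Proof.* We use induction on the dimension $N$. Let $K$ be the cone, and let $W$ be a nonzero proper invariant subspace.

Suppose that $W$ contains a point $\xi\in\operatorname{int}K$. For every product $P$, the vectors $P^t\xi$ grow at rate $\rho(P)$. We may therefore restrict to $W$, with the cone $K\cap W$.

Otherwise $F'=K^*\cap W^\perp$ is nonzero, by separation. Put $F=K\cap(F')^\perp$. The family acts on $\operatorname{span}F$, preserving $F$. It also acts on $\mathbb R^N/(F')^\perp$, preserving the dual of $F'$. Both spaces have dimension less than $N$, and their cones are in the class by Lemma 1. We omit the first space if it is zero.

By the Perron–Frobenius theorem for cones [13], each product $P$ has an eigenvector in $K$ with eigenvalue $\rho(P)$. That vector either lies in $F$ or has nonzero image in the quotient. So it suffices to apply the induction hypothesis to these two spaces. ∎

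By the Berger–Wang theorem, replacing a lifting by the direct sum of these factors preserves (1). We call a direct sum of irreducible families *reduced*.

The unital algebra generated by a reduced family is semisimple. The radical of its trace form is an ideal of nilpotent elements, so it is zero. The algebra is spanned by products $P_1,\dots,P_j$ of length less than $N^2$, where $I$ counts as a product. Hence its elements satisfy
$$\|B\|\le C\max_i|\operatorname{tr}(BP_i)|. \tag{8}$$

In the rest of this section, $\mathcal K^{\rm def}$ denotes a fixed class $\mathcal K^{\rm def}(k_1,k_2)$.

**Lemma 4.** *Let $(\Phi,K)$ be a reduced definable lifting with $K\in\mathcal K^{\rm def}$. Let $\gamma(s)$, $s\ge1$, be a definable family in $GL_n(\mathbb R)$. There are invertible matrices $T_s$ such that the limit*
$$\Phi_\infty(A)=\lim_{s\to\infty}T_s\,\Phi\big(\gamma(s)A\gamma(s)^{-1}\big)\,T_s^{-1}$$
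*exists for every $A$. It is a definable lifting of the same exponent, with a cone in $\mathcal K^{\rm def}$.*

The proof is in Appendix B.

### B. Triangular symmetry

Let $G$ be the group of upper triangular matrices with positive diagonal. List the pairs $(a,b)$ with $a\le b$ in order of decreasing $b-a$. To the $j$-th pair attach the one-parameter group
$$\gamma_j(s)=\begin{cases}I+sE_{ab},\quad s\in\mathbb R,&a<b,\\ I+(s-1)E_{aa},\quad s>0,&a=b.\end{cases}$$
Let $G_j$ be generated by the first $j$ of these groups, and let $G_0=\{I\}$. Every $G_j$ is normal in $G$, and the last one is $G$.

We use twice the following observation, modelled on Borel's fixed point theorem.

**Limit principle.** Let $G$ act on a set, and let $f$ be a $G_{j-1}$-invariant function on that set. If $\lim_{s\to\infty}f(\gamma_j(s)x)$ exists for every $x$, then the limit is $G_j$-invariant.

Indeed, invariance under $G_{j-1}$ follows from normality, and replacing $x$ by $\gamma_j(s_0)x$ only reparametrizes $s$.

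A definable representation of $G$ is continuous at some point [10], hence everywhere, and hence is smooth. In its derivative, $E_{1n}$ acts nilpotently because $[E_{11},E_{1n}]=E_{1n}$. The image of $u_s$ is therefore polynomial in $s$.

**Proposition 2.** *Suppose there is a definable lifting of exponent $p$ with a cone in $\mathcal K^{\rm def}$. Then there are a cone $K'\in\mathcal K^{\rm def}$, a definable representation $\pi$ of $G$, and vectors $\xi,\eta$ such that*
$$\pi(g)\xi\in K',\qquad\pi(g)^T\eta\in(K')^*\qquad(g\in G),$$
*and the polynomial $\langle\eta,\pi(u_s)\xi\rangle$ has degree at least $2\lceil p/2\rceil$.*

*Proof.* **Invariance.** View a lifting as a module over the free algebra with one generator for each $A\in\mathbb R^{n\times n}$. Its *twist* by $g$ is $A\mapsto\Phi(gAg^{-1})$. We construct, by induction on $j$, a reduced definable lifting whose irreducible summands have cones in $\mathcal K^{\rm def}$ and are isomorphic to all their twists by $G_j$.

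For $j=0$ use Lemma 3. For the induction step apply Lemma 4 to $\gamma_j$. By the limit principle, all traces $\operatorname{tr}(\Phi_\infty(A_1)\cdots\Phi_\infty(A_t))$ are invariant under simultaneous conjugation of the $A_i$ by $G_j$.

In characteristic zero, traces determine composition factors. Thus twisting by $G_j$ permutes the finitely many isomorphism classes of composition factors of $\Phi_\infty$. The group $G_j$ is generated by divisible subgroups, so it has no nontrivial finite quotient. It therefore fixes each class, and Lemma 3 completes the step.

**The representation.** Let $(\Psi,K')$ be an irreducible summand of the final lifting. For every $g\in G$ there is an invertible $\pi(g)$ with
$$\Psi(gAg^{-1})=\pi(g)\Psi(A)\pi(g)^{-1}\qquad\text{for all }A. \tag{9}$$
Let $S$ be the sum of finitely many products of values of $\Psi$ that span the unital algebra. Irreducibility gives $\langle\eta,S\xi\rangle>0$ for all nonzero $\xi\in K'$ and $\eta\in(K')^*$. So $\rho(S)$ is a simple eigenvalue, with right and left eigenvectors $\xi_0\in\operatorname{int}K'$ and $\eta_0\in\operatorname{int}(K')^*$ [13].

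A matrix commuting with all $\Psi(A)$ has $\xi_0$ as an eigenvector, and so is scalar by irreducibility. Hence $\pi(g)$ is unique up to a scalar.

By (9), $\pi(g)S\pi(g)^{-1}$ is again a sum of products that span the algebra. Therefore
$$\pi(g)\xi_0\in\pm\operatorname{int}K',\qquad\pi(g)^{-T}\eta_0\in\pm\operatorname{int}(K')^*.$$
The two signs agree, since the pairing of these vectors is positive. Normalize $\pi(g)$ so that both signs are positive and $|\det\pi(g)|=1$. Then $\pi$ is definable, and $\pi(g)\pi(h)=\pm\pi(gh)$. The sign is positive because
$$\langle\pi(g)^{-T}\eta_0,\ \pi(g)\pi(h)\xi_0\rangle=\langle\eta_0,\pi(h)\xi_0\rangle>0 .$$
Thus $\pi$ is a representation.

**The degree.** Let $D$ be the degree of the matrix polynomial $\pi(u_s)$. A product of length $t$ in $\Psi(J)$ and $\pi(u_s)\Psi(J)\pi(u_s)^{-1}$ contains at most $(t+1)/2$ runs of the second matrix. So the jsr of this pair is at most
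$$\|\Psi(J)\|\,\kappa(\pi(u_s))^{1/2}=O(s^D).$$
By (1) and (2), some summand has $D\ge p$. Fix such a summand.

As $P$ ranges over products, the vectors $P\xi_0$ span the space, and so do the vectors $P^T\eta_0$. Choose $\xi=P\xi_0$ and $\eta=Q^T\eta_0$, with $P,Q$ products, so that $\langle\eta,\pi(u_s)\xi\rangle$ has degree $D$. By (9),
$$\pi(g)\xi=\big(\pi(g)P\pi(g)^{-1}\big)\pi(g)\xi_0\in K',$$
and similarly $\pi(g)^T\eta\in(K')^*$. The polynomial is therefore nonnegative on $\mathbb R$. So $D$ is even, and $D\ge2\lceil p/2\rceil$. ∎

The binomial coefficients come from the next lemma, proved in Appendix C.

**Lemma 5.** *Let $V$ be a finite-dimensional representation of the Lie algebra of upper triangular $n\times n$ matrices, and let $z$ be the operator representing $E_{1n}$. If $z^r\ne0$ for an integer $r\ge0$, then $\dim V\ge\binom{n+r-1}{r}$.*

*Proof of Theorem 2.* Put $k_1=\binom{n+2d-1}{2d}$ and $k_2=\binom{n+d-1}{d}$. By Lemma 1, it suffices to exclude $K\in\mathcal K^{\rm def}(k_1,k_2)$. In that case Proposition 2 and (3) give
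$$\langle\eta,\pi(hg)\xi\rangle=\sum_l|\psi_l(h,g)|^{e_l}\qquad(h,g\in G), \tag{10}$$
where $\psi_l$ is definable and has rank less than $k_{e_l}$.

Let $\gamma\in G$ act by $(h,g)\mapsto(h\gamma^{-1},\gamma g)$. The left side of (10) is invariant, so every $\psi_l$ is bounded on each orbit. We may therefore take limits along $\gamma_1,\gamma_2,\dots$ in succession. These limits preserve (10), definability and the rank bounds. By the limit principle, the resulting functions are $G$-invariant. They thus have the form $\psi_l(h,g)=f_l(hg)$.

The left translates of $f_l$ span a space $V_l$ of dimension less than $k_{e_l}$. The action of $G$ on $V_l$ by translation is definable, since elements of $V_l$ are determined by their values at finitely many points. The function $f_l(u_s)$ is a matrix coefficient of this action, and so it is a polynomial.

By (10), for some $l$ this polynomial has degree at least $r=2d/e_l$. The $r$-th power of the operator representing $E_{1n}$ on $V_l$ is then nonzero. Lemma 5 gives $\dim V_l\ge k_{e_l}$, a contradiction. Sharpness is shown in Example 1. ∎

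## VI. Examples

**Example 1 (The bounds are attained).** Let $A^{[2d]}$ be the operator $f(x)\mapsto f(A^Tx)$ on forms of degree $2d$. It is multiplicative in $A$, and its norm is $\|A\|^{2d}$ for the supremum norm on the sphere. It preserves the cone $C$ of sums of squares. This cone has dimension $\binom{n+2d-1}{2d}$ and is a linear image of $\mathcal S^k_+$ with $k=\binom{n+d-1}{d}$.

For rational $p$ and $d=\lceil p/2\rceil$, write $p/(2d)=a/b$ with integers $0<a\le b$. Let $\Phi(A)$ shift the factors of $C^b$ cyclically, applying $A^{[2d]}$ on $a$ fixed transitions and the identity on the others. A product of length $bt$ is block diagonal. Each block is the lifting of a product of length $at$, and every such product occurs in this way. Hence
$$\rho(\Phi(\mathcal M))=\rho(\mathcal M)^{2da/b}=\rho(\mathcal M)^p .$$
This proves the last assertion of Theorem 2. For $a=b=1$, the theorem also recovers the block sizes found in [6], [7].

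**Example 2 (A single pair can force large blocks).** Javaheri [14] proved that some pair $A_1,A_2$ generates a dense subsemigroup of $\mathbb R^{n\times n}$. Suppose that matrices $B_1,B_2$ of any size, chosen for this pair alone, preserve a cone $K$. Suppose also that, for some $p>0$, the products along every word $w$ satisfy $\rho(B_w)=\rho(A_w)^p$. Then $K$ has block size at least $n$.

Otherwise, by Lemmas 1 and 3, we may assume that $B_1,B_2$ form a reduced family with $K\in\mathcal K(n,n)$. Inequality (8) gives $\|B_w\|\le C\|A_w\|^p$. For each $A$, choose words with $A_w\to A$, and let $\Phi(A)$ be a limit point of the corresponding $B_w$. By continuity of the spectral radius,
$$\rho\big(\Phi(X_1)\cdots\Phi(X_t)\big)=\rho(X_1\cdots X_t)^p$$
for all matrices $X_i$. By the Berger–Wang theorem, $(\Phi,K)$ is a lifting. The proof of Theorem 1 excludes this.

**Example 3 (The matrices must be lifted separately).** The infimum over ellipsoidal norms of the largest norm of a member of $\mathcal M$ lies between $\rho(\mathcal M)$ and $\sqrt n\,\rho(\mathcal M)$ [1]. An operation allowed to inspect the whole set could return this number as a nonnegative $1\times1$ matrix and satisfy (1). So the matrix-by-matrix requirement in Definition 2 cannot simply be dropped.

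## VII. Conclusion

Among operations that treat each matrix separately and approximately preserve a power of the jsr, none leads to smaller semidefinite blocks than the lifting used in [5]. Among definable operations, the sum-of-squares construction gives the least block size for every rational exponent.

Two questions remain. We do not know whether the block-size bound of Theorem 2 holds without definability when $p>2$. We also do not know which cones are possible for semialgebraic operations that inspect the whole set and preserve the jsr exactly.

## Appendix

### A. Proof of Proposition 1

Passing from a large-scale embedding to a cocycle over an invariant measure is an idea of Gromov, developed for amenable groups by Shalom [15]. Comparing ranks and then using contracted subgroups is familiar from Zimmer's theory [16].

We need the multiplicative ergodic theorem for commuting maps [17], [18], in the following form. Let $\mathbb Z^n$ act on a probability space, preserving the measure. Let $\alpha$ be a measurable cocycle with values in $GL_k(\mathbb R)$, such that $\|\alpha(v,\cdot)^{\pm1}\|$ is bounded for each $v$. Then, for almost every $\omega$, there are linear forms $\chi_1,\dots,\chi_k$ on $\mathbb R^n$, not necessarily distinct, such that
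$$\lim_{t\to\infty}t^{-1}\log\|\alpha(tv,\omega)\|=\max_i\chi_i(v)\qquad(v\in\mathbb Z^n). \tag{11}$$

**An invariant measure.** Suppose that maps satisfying (4) and (5) exist on every finite $\Sigma$. Let $\Omega$ be the set of tuples of maps $\omega_l:\Gamma\times\Gamma\to GL_{n_l}(\mathbb R)$ that satisfy
$$\omega_l(g,h)\,\omega_l(h,h')=\omega_l(g,h')$$
and satisfy (4) and (5) on all of $\Gamma$, with $\omega_l(g,h)$ in place of $T_l(g)^{-1}T_l(h)$.

The space $\Omega$ is compact and metrizable in the product topology. It is nonempty, by exhausting $\Gamma$ with finite sets and extracting a diagonal subsequence. The group $\Gamma$ acts on it by
$$(\sigma_\gamma\omega)_l(g,h)=\omega_l(\gamma g,\gamma h).$$
Since $\Gamma$ is countable and solvable, there is an invariant ergodic probability measure. Write $\mathbb E$ for its expectation, and put
$$\ell_l(\gamma)=\mathbb E\log\max\big(\|\omega_l(I,\gamma)\|,\ \|\omega_l(\gamma,I)\|\big).$$
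Each $\ell_l$ is nonnegative. By invariance of the measure, it is subadditive and unchanged by inversion. Condition (5) gives
$$\sum_l\ell_l(u_{4^r})\ge\varepsilon r\log4-\log C\qquad(r\ge1).$$
We reach a contradiction by proving that $\ell_l(u_{4^r})=o(r)$ for every $l$. Fix $l$, drop it from the notation, and write $k=n_l$.

**The growth rates are constant.** For $v\in\mathbb Z^n$ let $a=\operatorname{diag}(2^{v_1},\dots,2^{v_n})$. By Kingman's theorem, the limits
$$\Lambda(v)=\lim_t t^{-1}\log\|\omega(a^t,I)\|,\qquad\Lambda'(v)=\lim_t t^{-1}\log\|\omega(I,a^t)\|$$
exist almost everywhere and in $L^1$. For $\gamma\in\Gamma$ we have
$$\omega(\gamma,\gamma a^t)=\omega(\gamma,I)\,\omega(I,a^t)\,\omega(a^t,\gamma a^t).$$
By (4), both limits are therefore invariant under $\sigma_\gamma$ whenever $\kappa(a^{-t}\gamma a^t)$ stays bounded for $t\ge0$. In particular, they are invariant under the diagonal subgroup.

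Next, $\omega(I,a^t)=(\sigma_{a^t}\omega)(a^{-t},I)$. Convergence in $L^1$ and diagonal invariance give $\Lambda'(v)=\Lambda(-v)$ almost everywhere. So both limits are also invariant under $\sigma_\gamma$ whenever $\kappa(a^t\gamma a^{-t})$ stays bounded for $t\ge0$.

Every generator of $\Gamma$ satisfies one of these two boundedness conditions. By ergodicity, $\Lambda(v)$ and $\Lambda'(v)$ are constants. Apply (11) to $\alpha(v,\omega)=\omega(a,I)$ at one typical $\omega$. We obtain linear forms $\chi_1,\dots,\chi_k$ with
$$\Lambda(v)+\Lambda'(v)=\lambda(v),\qquad\text{where }\lambda(v):=\max_i\chi_i(v)-\min_i\chi_i(v).$$

**Growth along elementary matrices.** Let $i<j$, and suppose that $v_i>v_j$. Put
$$u=I+2^rE_{ij},\qquad t=\lceil r/(v_i-v_j)\rceil .$$
Then $\kappa(a^{-t}ua^t)\le4$. In the factorization
$$\omega(I,u)=\omega(I,a^t)\,\omega(a^t,ua^t)\,\omega(ua^t,u),$$
the middle factor and its inverse are bounded. The last factor has the same law as $\omega(a^t,I)$. The logarithms of the norms of the outer factors are thus $t\Lambda'(v)+o(t)$ and $t\Lambda(v)+o(t)$ in $L^1$. The same reasoning applies to the inverse product. Hence $\ell(u)\le t\lambda(v)+o(t)$.

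Replacing $v$ by $-v$ if necessary, we find that, whenever $v_i\ne v_j$,
$$\limsup_{r\to\infty}\frac{\ell(I+2^rE_{ij})}{r}\le\frac{\lambda(v)}{|v_i-v_j|}. \tag{12}$$
By homogeneity and continuity, (12) holds for real $v$ as well.

**Use of $k<n$.** The equations $\chi_1(v)=\dots=\chi_k(v)$ define a subspace of dimension at least $n-k+1\ge2$. It contains a vector $v$ whose coordinates are not all equal, and $\lambda(v)=0$.

If $v_1\ne v_n$, then (12) gives $\ell(u_{4^r})=o(r)$. Otherwise choose $i$ with $v_i\ne v_1=v_n$. By (12), both $\ell(I+2^rE_{1i})$ and $\ell(I+2^rE_{in})$ are $o(r)$. The commutator of these two matrices is $u_{4^r}$, so subadditivity again gives $\ell(u_{4^r})=o(r)$. ∎

### B. Proof of Lemma 4

Fix an integer $r\ge pN^2$. By (1) and (8), $\|\Phi(A)\|\le C(1+\|A\|)^r$. Put $\Phi_s(A)=\Phi(\gamma(s)A\gamma(s)^{-1})$. Each $\Phi_s$ satisfies (1) with the same constants as $\Phi$.

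For fixed $s$, the family of all $(1+\|A\|)^{-r}\Phi_s(A)$ is bounded. By (1), its products of length at most $N$ have traces of modulus at most $Nc_N^N$. Lemma 2 gives $\xi_s\in\operatorname{int}K$ with
$$\Phi_s(A)\xi_s\le_KC_0(1+\|A\|)^r\xi_s\qquad\text{for all }A,$$
where $C_0$ is independent of $s$. John's theorem gives $T_s$ with $|T_sv|\le|v|_{\xi_s}\le\sqrt N\,|T_sv|$. These conditions are definable, so we may choose $\xi_s$ and $T_s$ definably.

For each $A$, the matrices $T_s\Phi_s(A)T_s^{-1}$ are bounded, and hence converge. The limit $\Phi_\infty$ is definable. It satisfies (1) by continuity of the jsr.

Let $K_s=T_sK$ and $K_\infty=\{v:\operatorname{dist}(v,K_s)\to0\}$. The set $K_\infty$ is definable, closed, convex, and invariant under positive scalars and under every $\Phi_\infty(A)$. Each $K_s$ contains the ball of radius $N^{-1/2}$ about $T_s\xi_s$, and these centers converge. So $K_\infty$ has nonempty interior. For $v,w\in K_s$, monotonicity of the order norm gives $|v|\le\sqrt N\,|v+w|$. This inequality passes to the limit, so $K_\infty$ is pointed.

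Let $P_s$ and $Q_s$ be the nearest-point projections onto $K_s$ and $K_s^*$. For $\xi\in K_\infty$ we have $P_s\xi\to\xi$. For $\eta\in K_\infty^*$, Moreau's decomposition gives
$$\eta=Q_s\eta-w_s,\qquad w_s=P_s(-\eta),\qquad|w_s|^2=-\langle\eta,w_s\rangle .$$
The bounded definable curve $w_s$ converges to some $w\in K_\infty$, and $|w|^2=-\langle\eta,w\rangle\le0$. Thus $Q_s\eta\to\eta$.

Finally, take a definable decomposition (3) of $K$. The functions $\psi_l(T_s^TQ_s\eta,\ T_s^{-1}P_s\xi)$ are bounded in $s$, and so converge. Their limits decompose $K_\infty$ with the same rank bounds. ∎

### C. Proof of Lemma 5

Complexify $V$ and use induction on $n$. For $n=2$, the operator $z$ is nilpotent, so $z^r\ne0$ implies $\dim V\ge r+1$.

Let $n\ge3$, and let $V_\mu$ be the generalized eigenspaces of $E_{22}$. The upper triangular algebra on the indices $1,3,\dots,n$ commutes with $E_{22}$. It therefore acts on each $V_\mu$, and its corner element is still represented by $z$.

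Let $x$ and $y$ represent $E_{12}$ and $E_{2n}$. Then $xV_\mu\subset V_{\mu-1}$ and $yV_\mu\subset V_{\mu+1}$. Moreover, $xy-yx=z$ commutes with $x$ and $y$. With $h=yx$, induction on $a$ and $b$ gives
$$y^ax^a=\prod_{i=0}^{a-1}(h-iz),\qquad x^by^b=\prod_{i=1}^{b}(h+iz).$$
The right sides are coprime binary forms in the commuting operators $h$ and $z$. Two coprime binary forms of degrees $a$ and $b$ generate all forms of degree $a+b-1$. Consequently
$$x^aw=y^bw=0\quad\Longrightarrow\quad z^{a+b-1}w=0. \tag{13}$$

Choose $\mu$ with $z^rV_\mu\ne0$, and fix $j$ with $0\le j\le r$. Let $a,b\ge1$ be the least integers such that $z^jV_{\mu-a}=0$ and $z^jV_{\mu+b}=0$. Applying (13) to all $w\in z^jV_\mu$ gives $a+b-1+j>r$. So at least $r-j+1$ of the generalized eigenspaces are not annihilated by $z^j$.

Taking $j=r,r-1,\dots,0$ in turn, we can select distinct generalized eigenspaces such that $z^j$ is nonzero on the one selected for $j$. The induction hypothesis now yields
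$$\dim V\ge\sum_{j=0}^r\binom{n+j-2}{j}=\binom{n+r-1}{r}.\qquad∎$$
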